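# Smoothed Analysis of the Perceptron Algorithm by a Common Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Dunagan proved that, with high probability, a randomly perturbed linear program is infeasible, unbounded, or solved by the perceptron algorithm in polynomial time. We give a short, self-contained proof of their theorem that uses no convex geometry. Shifting all the constraints in a common direction reduces the main estimate to the fact that a one-dimensional Gaussian has bounded density. For $m$ constraints in $d$ dimensions, the proof also improves the factor $d^3m^2$ in their iteration bound to $dm$.

## 1 Introduction

In the smoothed model of Spielman and Teng [1], an adversary chooses a linear program with $m$ constraints in $d$ dimensions, and Gaussian noise of variance $\sigma^2$ is then added to the constraint matrix. Blum and Dunagan [2] studied the perceptron algorithm in this model, with the objective $\max c^Tx$ replaced by a target $c^Tx\ge c_0$. For failure probability $\delta$, they obtained the iteration bound

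$$O\left(\frac{d^3m^2\log^2(m/\delta)}{\sigma^2\delta^2}\right).$$

The algorithm is fast when some solution has a large margin, or "wiggle room". The task is therefore to show that a perturbed program is rarely feasible with only a small margin. The proof in [2] treats one constraint at a time, by bounding the Gaussian measure of a thin layer around a convex set. This gives a different good point for each constraint, and Brunn–Minkowski theory then supplies one point that is good for all of them.

Dunagan, Spielman and Teng [3, section 2.2] give the simplest version of this argument that we know, for conic programs. It uses Ball's theorem on Gaussian surface area [4] for the first step and Helly's theorem for the second. Bürgisser and Amelunxen [5] follow the same plan on the sphere.

We handle all the constraints at once and need neither step. The result is theorem 1.1 of [2], under the same hypotheses and with a smaller bound.

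**Theorem 1.1. (Perceptron Smoothed Complexity)** *Fix a linear program $L$ as in section 2, a target $c_0$, and $\delta\in(0,1)$. Let $\tilde L$ be a Gaussian perturbation of $L$ of variance $\sigma^2\le 1/(2d)$, with the constraint $c^Tx\ge c_0$ adjoined. With probability at least $1-\delta$, one of the following holds:*

*(i) the perceptron algorithm finds a feasible point of $\tilde L$ within $O\left(\dfrac{dm\log^2(2m/\delta)}{\sigma^2\delta^2}\right)$ iterations;*

*(ii) $\tilde L$ is infeasible or unbounded.*

The 2 inside the logarithm only keeps it away from zero. As in [2], the target is fixed in advance and feasibility includes meeting it. Thus, if $\tilde L$ is feasible and bounded with probability $p$, the algorithm succeeds within the stated time with probability at least $p-\delta$. The choice $c=0$, $c_0=-1$ covers feasibility problems with no objective.

The idea of the proof is as follows. Adding the same vector $tu$ to every row of the constraint matrix lowers every slack at a point $x$ by $t\,u^Tx$. If we measure slack in units of $u^Tx$, then all slacks at all points fall by exactly $t$, and so does the best achievable minimum slack. One coordinate of the noise is a shift of just this kind. Given the other coordinates, the best slack is therefore a Gaussian variable, and it is unlikely to lie in a short interval.

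Two familiar devices enter. Freezing all but one random parameter is the method of the isolation lemma [6], which Beier and Vöcking [7] developed for smoothed analysis. Proving a bound for a fixed direction $u$ and then averaging over $u$ is how Sankar, Spielman and Teng [8] bound the inverse of a perturbed matrix. Our contribution is to apply these devices to a common shift of the constraints.

Sections 2–4 recall the model, the algorithm and the reduction to conic form, following [2]. Section 5 contains the new argument, section 6 deduces the theorem, and section 7 closes with some remarks.

## 2 The Perturbation Model

The program $L$ is

$$\max\ c^Tx\quad\text{s.t.}\quad a_i^Tx\le b_i\quad(i=1,\dots,m),$$

where $x\in\mathbb R^d$, $|a_i|\le1$ and $b_i\in\{\pm1\}$. All norms are Euclidean. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$, let $\sigma>0$, and put $\tilde a_i=a_i+\sigma g_i$. The data $b_i,c,c_0$ are not perturbed. The feasible points of $\tilde L$ are the solutions of

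$$c^Tx\ge c_0,\qquad \tilde a_i^Tx\le b_i\quad(i=1,\dots,m),\tag{2.1}$$

and $\tilde L$ is *unbounded* if $c^Tx$ is unbounded above on these points. We assume $(c,c_0)\ne0$; otherwise, changing $c_0$ to $-1$ gives the same feasible set. The *slack* of a point $x$ is

$$s(x)=\min_{1\le i\le m}\,(b_i-\tilde a_i^Tx).$$

## 3 The Perceptron Algorithm

Given nonzero vectors $v_0,\dots,v_m$, the algorithm looks for a vector $w$ with $v_i^Tw>0$ for every $i$.

**Perceptron Algorithm**

1. Start from $w=0$.
2. While some $i$ has $v_i^Tw\le0$, choose any such $i$ and add $v_i/|v_i|$ to $w$.

We say that the input has *wiggle room* $\nu>0$ if some $w^*$ with $|w^*|\le1$ satisfies $v_i^Tw^*\ge\nu|v_i|$ for every $i$. The next theorem and its proof are classical; see [9].

**Theorem 3.1. (Block–Novikoff)** *On an input with wiggle room $\nu$, the algorithm stops after at most $1/\nu^2$ iterations.*

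*Proof.* Each iteration raises $w^Tw^*$ by at least $\nu$. It raises $|w|^2$ by $2v_i^Tw/|v_i|+1\le1$. After $t$ iterations we therefore have $t\nu\le w^Tw^*\le|w|\le\sqrt t$. ∎

## 4 Transforming the Problem

We run the algorithm in $\mathbb R^{d+1}$ on

$$v_0=(c,-c_0),\qquad v_i=(-\tilde a_i,b_i)\quad(i=1,\dots,m).\tag{4.1}$$

A point $x$ satisfies (2.1) exactly when $v_i^T(x,1)\ge0$ for $i=0,\dots,m$.

Suppose that $\tilde L$ is feasible and bounded, and that the algorithm stops at $w=(y,y_0)$. We claim that $y_0>0$, so that $y/y_0$ is feasible for $\tilde L$. If instead $y_0\le0$, take a feasible $x$ and put $r=y-y_0x$. The vector $(r,0)=w+|y_0|(x,1)$ has positive inner product with every $v_i$. This says that $c^Tr>0$ and that $\tilde a_i^Tr<0$ for all $i$. Then $\tilde L$ is unbounded along the ray $x+\lambda r$, $\lambda\ge0$, a contradiction.

It remains to show that, with high probability, the algorithm stops quickly if $\tilde L$ is feasible.

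## 5 A Probabilistic Argument

**Lemma 5.1. (Small Slack Is Unlikely)** *Fix a closed set $X\subseteq\mathbb R^d$ and $\epsilon>0$. Let $B$ be the event that some nonzero $x\in X$ has $s(x)\ge0$, but no nonzero $x\in X$ has $s(x)\ge\epsilon|x|$. Then*

$$\Pr[B]\le\frac{3\epsilon\sqrt{dm}}{\sigma}.$$

*Proof.* Write $g=(g_1,\dots,g_m)$, a standard Gaussian vector in $\mathbb R^{dm}$. For $u\in\mathbb R^d$ define

$$M_u(g)=\sup\left\{\frac{s(x)}{u^Tx}\ :\ x\in X,\ u^Tx>|x|\right\},$$

with $\sup\emptyset=-\infty$. Adding $tu$ to every $\tilde a_i$ lowers each of these ratios by $t$, and hence lowers $M_u$ by $t$.

First fix $u\ne0$. Decompose $g=h+Ze$ along the unit vector $e=(u,\dots,u)/(\sqrt m\,|u|)$, so that $Z=e^Tg$ is a standard normal variable independent of $h$. The term $Ze$ adds the same multiple of $u$ to every $\tilde a_i$, and so

$$M_u(g)=M_u(h)-\frac{\sigma Z}{\sqrt m\,|u|}.$$

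Condition on $h$. If $M_u(h)$ is infinite, then $M_u(g)\notin[0,\epsilon]$. Otherwise, $M_u(g)\in[0,\epsilon]$ confines $Z$ to an interval of length $\epsilon\sqrt m\,|u|/\sigma$. The density of $Z$ is at most $1/\sqrt{2\pi}$, so

$$\Pr_g\big[0\le M_u(g)\le\epsilon\big]\le\frac{\epsilon\sqrt m\,|u|}{\sigma\sqrt{2\pi}}.\tag{5.1}$$

Next fix $g\in B$, and a nonzero $\hat x\in X$ with $s(\hat x)\ge0$. For every $u$ we have $M_u(g)\le\epsilon$, because each $x$ in the supremum satisfies $s(x)<\epsilon|x|<\epsilon\,u^Tx$. We also have $M_u(g)\ge0$ whenever $u^T\hat x>|\hat x|$. If $u$ is a standard Gaussian vector in $\mathbb R^d$, then $u^T\hat x/|\hat x|$ is standard normal, so

$$\Pr_u\big[0\le M_u(g)\le\epsilon\big]\ge\Pr[N(0,1)>1]>0.15.\tag{5.2}$$

Now draw $g$ and $u$ independently. By (5.2), (5.1) and $\mathbf E|u|\le\sqrt d$,

$$0.15\,\Pr[B]\ \le\ \Pr_{g,u}\big[0\le M_u(g)\le\epsilon\big]\ \le\ \frac{\epsilon\sqrt{dm}}{\sigma\sqrt{2\pi}}.$$

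The lemma follows, since $0.15\sqrt{2\pi}>1/3$. ∎

All the events above are measurable: $M_u(g)$ is lower semicontinuous in $(u,g)$, and $B$ is the difference of two projections of countable unions of compact sets.

## 6 Proof of the Main Theorem

We first convert slack into wiggle room. The last step of the conversion, a small move away from the unperturbed constraint, is taken from [2].

**Lemma 6.1. (Slack Gives Wiggle Room)** *Let $0<\epsilon\le1$, and suppose $|\tilde a_i|\le R$ for all $i$. If some $x$ has $c^Tx\ge c_0$ and $s(x)\ge\epsilon|x|$, then the input (4.1) has wiggle room*

$$\nu=\frac{\epsilon}{3(R+2)^2}.$$

*Proof.* Let $w=(x,1)$. For $i\ge1$, put $s_i=v_i^Tw=b_i-\tilde a_i^Tx\ge\epsilon|x|$. Since $1=|b_i|\le s_i+R|x|$, we have

$$|w|\le1+|x|\le s_i+(R+1)|x|\le(R+2)\,s_i/\epsilon.$$

Together with $|v_i|\le R+2$, this gives $v_i^Tw/|w|\ge3\nu|v_i|$ for $i\ge1$. Also $v_0^Tw\ge0$. Set

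$$w^*=\frac23\,\frac{w}{|w|}+\nu\,\frac{v_0}{|v_0|}.$$

Then $|w^*|\le2/3+\nu\le1$ and $v_0^Tw^*\ge\nu|v_0|$. For $i\ge1$ we have $v_i^Tw^*\ge(2\nu-\nu)|v_i|=\nu|v_i|$. ∎

*Proof (of Theorem 1.1).* Set

$$\epsilon=\frac{\sigma\delta}{6\sqrt{dm}},\qquad R=1+\sqrt{2\ln(3m/\delta)},\qquad X=\{x:c^Tx\ge c_0\}.$$

By lemma 5.1, $\Pr[B]\le\delta/2$. A Gaussian integral and Bernoulli's inequality give

$$\mathbf E\,e^{|\sigma g_i|^2/2}=(1-\sigma^2)^{-d/2}\le(1-d\sigma^2)^{-1/2}\le\sqrt2,$$

so Markov's inequality yields $\Pr[\,|\sigma g_i|>R-1\,]\le\sqrt2\,\delta/(3m)\le\delta/(2m)$. Hence, with probability at least $1-\delta$, the event $B$ does not occur and $|\tilde a_i|\le R$ for all $i$. Assume this, and assume that (ii) fails, so that $\tilde L$ is feasible and bounded.

There is a nonzero feasible point: if $0$ is feasible, then $c_0\le0$ and all $b_i=1$, so every sufficiently short $x$ with $c^Tx\ge0$ is feasible too. Since $B$ does not occur, some $x\in X$ has $s(x)\ge\epsilon|x|$. By lemma 6.1 and theorem 3.1, the algorithm stops after at most

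$$\frac{9(R+2)^4}{\epsilon^2}=\frac{324\,dm\left(3+\sqrt{2\ln(3m/\delta)}\right)^4}{\sigma^2\delta^2}=O\left(\frac{dm\log^2(2m/\delta)}{\sigma^2\delta^2}\right)$$

iterations. By section 4, its output $(y,y_0)$ gives the feasible point $y/y_0$, and (i) holds. ∎

## 7 Discussion

The improved bound reflects the steps that were removed. In [2], the wiggle room loses a factor $m$ in a union bound over the constraints, and a factor $d$ in passing to a single good point. Here the second loss disappears, and the first becomes $\sqrt m$, because the average of the $m$ noise vectors has standard deviation $\sigma/\sqrt m$ in each direction. Squaring these savings gives the factor $d^2m$ between the two iteration bounds. Like the original, our bound is a high-probability statement and does not control the expected running time.

Lemma 5.1 can also be read as an anti-concentration inequality. Once the differences $g_i-g_j$ are fixed, $\sup_{x\in X\setminus\{0\}}s(x)/|x|$ is a supremum of affine functions of the average noise, each with a gradient of length one. Density bounds for such functions are known from the study of Gaussian surface area [4, 10]. For finite maxima, Chernozhukov and Koike [11, Theorem 1] prove a bound in terms of Gaussian width by smoothing and integration by parts. We claim no new inequality of that kind. The auxiliary direction $u$ gives the case we need directly, without those results.

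Finally, lemma 5.1 places no restriction on the $a_i$ or the $b_i$, and it does not require $X$ to be convex. It applies unchanged when, for example, $X$ is the integer lattice.
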